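# A Local Minimax Theory of Adaptive Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier features fitted to the data can approximate a shift-invariant kernel better than Monte Carlo features. We ask how much better they can be *on a given data distribution*. Our answer is in terms of $W_m$, the mean distance from a random cosine to the best $m$-dimensional space of functions of input differences. For every kernel and data distribution, we give an unbiased algorithm that uses $2n$ landmarks and $M$ candidate frequencies, and returns $O(m)$ positively weighted features with mean squared error $O(W_m^2/m+1/n+1/M)$.

Our main result is a converse for each data distribution separately. It is local minimax: a competitor must handle all kernels whose spectral measure is within a factor $1\pm\epsilon$ of the given one. Suppose the data have finite variance, and an unbiased competitor reaches error $\ell$ with $r$ freely optimized frequencies in $\mathbb R^d$. Then our algorithm reaches $O(\ell/\epsilon^2)$ with $O(dr)$ features, up to a logarithm of the accuracy and of the competitor's parameter size. We also treat biased competitors with polynomially bounded parameters. Against them, under a mild moment condition on the spectrum, the algorithm has the optimal convergence exponent for all kernels in the neighborhood outside a meagre set.

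## Introduction

Random Fourier features (Rahimi and Recht 2008) make kernel methods scalable by replacing the Fourier integral of a kernel with an average over $r$ sampled frequencies. Their mean squared error is of order $1/r$. Quasi-Monte Carlo points (Yang et al. 2014), orthogonal frequencies (Yu et al. 2016) and quadrature rules (Dao, De Sa, and Ré 2017; Cloninger, Le Gia, and Mhaskar 2026) reduce this error without learning from the data.

Other methods use the data. Chang et al. (2017) learn the feature weights. Agrawal et al. (2019) greedily select features from a large pool. Li et al. (2019) optimize frequencies and weights together on a small set of landmarks, and bound the resulting generalization gap by $\widetilde O(\sqrt{dr/n})$. Li et al. ask how to design Fourier features so that few of them suffice on whatever data are given. Their bound compares empirical and population losses, but does not say how small either can be. Three questions therefore remain. What is the best achievable loss on a given distribution? Can it be approached without solving a nonconvex problem? How much is gained by moving the frequencies?

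In this paper, we answer these questions in the local minimax sense. The best loss is described by $W_m^2/m$, where the widths $W_m$ are defined in (2). The upper bound has $m$ proportional to the number of features. The lower bound has $m$ proportional to the number of *parameters*, times a logarithm.

The closest earlier results concern kernel quadrature with positive weights (Hayakawa, Oberhauser, and Lyons 2022). Neumayer, Schäfer, and Ullrich (2026) obtain $O(m)$ nodes whose squared error is an eigenvalue tail divided by $m$. Their bound is optimal in the worst case over all problems with a given spectrum. On an individual problem it can have the wrong exponent, as we show for Matérn kernels. After a change of density, their theorem also implies that a rule with loss $O(W_m^2/m)$ exists. Our upper bound adds an unbiased rule that is learned from landmarks, and our principal contribution is the converse.

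Leverage score sampling (Bach 2017; Avron et al. 2017) is near-optimal for function approximation and spectral approximation. For the loss studied here, Claim 1 confines it to the rate $1/r$. Kapralov et al. (2023) obtain near-optimal Frobenius approximations for equispaced points on a line. Entropy lower bounds for $r$-term approximation are classical (Makovoz 1996; Siegel and Xu 2024), and are usually evaluated one dictionary at a time. Our argument makes no structural assumption. It uses one set of regularized Lewis weights (Lewis 1978; Cohen and Peng 2015) both to sample the features and to construct the hardest perturbations of the kernel.

Our contributions are: (1) An unbiased algorithm with a dimension-free guarantee for every kernel and data distribution (Theorem 1). (2) A local minimax lower bound for each such pair, which applies to any method with a short description (Theorem 2). (3) Under moment conditions, the optimal convergence exponent among polynomially bounded Fourier sums, for generic kernels in the neighborhood (Theorem 3). (4) Examples that evaluate the widths, and show that neither the factor $d$ nor the perturbation of the kernel can be dropped from Theorem 2.

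## Random Fourier Features

### Monte Carlo and Importance Sampling

Let $k$ be a continuous, real, positive semidefinite (PSD), shift-invariant kernel on $\mathbb R^d$ with $k(0)=1$. By Bochner's theorem, there is a probability measure $p$ such that
$$k=\int\psi_w\,dp(w),\qquad \psi_w(z):=\cos(w^\top z).$$
We approximate $k$ by $f=\sum_{j=1}^r p_j\psi_{w_j}$. When $p_j\ge0$, the value $f(x-x')$ is the inner product of the feature vectors with entries $\sqrt{p_j}\cos(w_j^\top x)$ and $\sqrt{p_j}\sin(w_j^\top x)$.

Let $P$ be the data distribution, and let $Q$ be the law of $x-x'$ for independent $x,x'\sim P$. Norms of functions are taken in $H=L^2(Q)$, and the loss is
$$L(f):=\|f-k\|^2.\tag{1}$$
If $P$ is uniform on $N$ points, this is $N^{-2}$ times the squared Frobenius error of the kernel matrix, the objective of Li et al. (2019). The following standard calculation extends their Gaussian example.

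**Claim 1.** *Draw $w_1,\dots,w_r$ independently from $q\,dp$, where $q>0$, and set $p_j=1/(r\,q(w_j))$. The least expected loss over all $q$ is $(W_0^2-\|k\|^2)/r$, where $W_0=\int\|\psi_w\|\,dp$.*

*Proof.* The expected loss is $(\int\|\psi_w\|^2q^{-1}dp-\|k\|^2)/r$. By Cauchy–Schwarz the integral is at least $W_0^2$, with equality for $q\propto\|\psi_w\|$. This choice is positive, since $\|\psi_w\|^2=(1+|\mathbb E e^{2iw^\top x}|^2)/2$. □

Thus independent importance sampling changes only the constant in front of $1/r$.

### Widths

Dependent sampling can cancel the error in a subspace. The part it cannot cancel is measured by the *widths*
$$W_m:=\inf_{V\subset H,\ \dim V\le m}\int\operatorname{dist}(\psi_w,V)\,dp(w).\tag{2}$$
For a finite system of vectors $v_j$, we write $\widehat W_m:=\inf_{\dim V\le m}\sum_j\operatorname{dist}(v_j,V)$. This infimum is unchanged if $V$ is restricted to the span of the $v_j$.

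**Claim 2.** *For a finite Borel partition $\{\Omega_j\}$ of $\mathbb R^d$, let $v_j=\int_{\Omega_j}\psi_w\,dp$. Then $\widehat W_m\le W_m$. For every $\delta>0$, some partition satisfies $W_m\le\widehat W_m+\delta$ for all $m$. In particular, $W_m\to0$.*

*Proof.* The first statement is Jensen's inequality. The map $w\mapsto\psi_w$ is bounded and continuous into $H$. Partition a large ball finely, and take its complement as one more cell. Then $\psi_w$ is within $\delta$ of its cell average in $L^1(p;H)$, which gives the second statement. The third follows because $\widehat W_m=0$ for large $m$. □

## Adaptive Fourier Features

### Sampling Probabilities

Fix vectors $v_1,\dots,v_M$ in a Euclidean space, a regularization parameter $\gamma>0$, and a floor $\tau\in[0,1]$. If $\tau=0$, assume that all $v_j\ne0$. For $q\in(0,\infty)^M$ define
$$C(q):=\sum_j\frac{v_jv_j^\top}{q_j},\qquad T(q)_j:=\max\big\{\tau,\ \|(C(q)+\gamma)^{-1/2}v_j\|\big\}.$$
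The fixed point of $T$ is a regularized version of the $\ell_1$ Lewis weights. The contraction argument below is that of Cohen and Peng (2015). At the fixed point we write
$$\Lambda:=C(C+\gamma)^{-1},\qquad s:=\operatorname{tr}\Lambda,\qquad \lambda_j:=q_j^{-1}v_j^\top(C+\gamma)^{-1}v_j .$$

**Claim 3.**

*(a) $T$ is monotone, and $T(aq)\le\sqrt a\,T(q)$ for $a\ge1$. It has a unique fixed point $q$, to which its iterates converge from any start.*

*(b) $\lambda_j\le q_j\le1$, and $s\le\sum_jq_j\le s+M\tau$.*

*(c) The $K$ largest eigenvalues of $\Lambda$ sum to at least $s-\widehat W_K/\sqrt\gamma$. In particular, $s\le K+\widehat W_K/\sqrt\gamma$.*

*(d) At most $2s$ eigenvalues of $C$ are at least $\gamma$. If $\tau=0$, then $\widehat W_{\lfloor2s\rfloor}\le\sqrt{2\gamma}\,s$.*

*Proof.* (a) $C(q)$ decreases with $q$, and $C(aq)+\gamma\succeq(C(q)+\gamma)/a$. This gives the first two properties. Together they make $T$ a $\frac12$-contraction for the complete metric $\|\log q-\log q'\|_\infty$.

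(b) The fixed point equation is $q_j=\max\{\tau,\sqrt{q_j\lambda_j}\}$, so $q_j=\max\{\tau,\lambda_j\}$. Moreover $\lambda_j\le1$ and $\sum_j\lambda_j=s$.

(c) Let $\dim V\le K$, and let $\Pi$ project onto $V^\perp$. Since $\|(C+\gamma)^{-1}v_j\|\le q_j/\sqrt\gamma$,
$$\operatorname{tr}(\Pi\Lambda)=\sum_jq_j^{-1}\langle\Pi v_j,(C+\gamma)^{-1}v_j\rangle\le\gamma^{-1/2}\sum_j\operatorname{dist}(v_j,V).$$
The remaining trace $\operatorname{tr}((I-\Pi)\Lambda)$ is at most the sum of the $K$ largest eigenvalues, each of which is at most $1$.

(d) Each such eigenvalue contributes at least $1/2$ to $s$. Let $V$ be spanned by their eigenvectors. The projection onto $V^\perp$ is at most $2\gamma(C+\gamma)^{-1}$, so $\operatorname{dist}(v_j,V)\le\sqrt{2\gamma}\,q_j$. Sum over $j$ and use (b). □

### Balanced Rounding

We next sample with probabilities $q_j$ while preserving linear constraints, as in the cube method (Deville and Tillé 2004). The claim below is a form of the sub-isotropic rounding of Bansal and Garg (2017) and Bansal (2019). We include a proof for completeness.

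**Claim 4.** *For $q\in[0,1]^M$ and a subspace $U\subset\mathbb R^M$, there is a random $\xi\in[0,1]^M$ with at most $2\dim U$ fractional coordinates such that*
$$\mathbb E\xi=q,\qquad \xi-q\perp U,\qquad\operatorname{Cov}(\xi)\preceq2\operatorname{diag}(q).$$

*Proof.* Start at $\xi=q$. Suppose that the set $I$ of fractional coordinates has $|I|>2\dim U$. Let $E$ be the space of vectors supported on $I$ and orthogonal to $U$, so that $\dim E\ge|I|/2$.

There is a PSD matrix $\Sigma$ of trace one, with range in $E$, such that $\Sigma\preceq2\operatorname{diag}(\Sigma)$. By the minimax theorem and continuity, it suffices to find, for each positive definite $A$ on $\mathbb R^I$, a nonzero $y\in E$ with $y^\top Ay\le2y^\top\operatorname{diag}(A)y$. Take a basis of $E$ that is orthonormal for $\operatorname{diag}(A)$. The sum of $y^\top Ay$ over this basis is at most $\operatorname{tr}(\operatorname{diag}(A)^{-1}A)=|I|\le2\dim E$, so one basis vector works.

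Write $\Sigma=\sum_iy_iy_i^\top$ with nonzero $y_i\in E$. Let $t_i>0$ be the largest number for which both points $\xi\pm t_iy_i$ lie in the cube. Choose $i$ with probability proportional to $t_i^{-2}$, and move to one of these two points uniformly at random. The step has mean zero and covariance proportional to $\Sigma$. With probability at least $1/2$ it makes another coordinate integral, so the process stops after at most $2M$ steps in expectation.

Summing the covariances of the martingale increments gives $\operatorname{Cov}(\xi)\preceq2\operatorname{diag}(\operatorname{Cov}\xi)$. Finally, $\operatorname{Var}\xi_j\le\mathbb E\xi_j=q_j$. □

### Iterative Algorithm

**Algorithm 1: Balanced Fourier Features**

**Input:** integers $1\le m\le M$, and the differences $z_1,\dots,z_n$ of $n$ disjoint pairs of independent landmarks drawn from $P$.

1. Draw $w_1,\dots,w_M$ independently from $p$. Set $v_j=(\psi_{w_j}(z_i))_{i\le n}/(M\sqrt n)$ and $\tau=m/M$.
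2. For $\gamma=\frac1{nm},\frac2{nm},\frac4{nm},\dots$, compute the fixed point $q$ of $T$. Stop at the first $\gamma$ for which $s\le2m$.
3. Let $\Gamma$ be the Gram matrix of the $v_j$. Set $D=\operatorname{diag}(q)$ and $A=D^{-1/2}\Gamma D^{-1/2}$.
4. Let $U$ be spanned by $\mathbf 1$, $D^{-1}\mathbf 1$, and the vectors $D^{-1/2}y$, where $y$ runs over the eigenvectors of $A$ with eigenvalue at least $\gamma$.
5. Round $q$ to $\xi$ by Claim 4.

**Output:** $f=\sum_jp_j\psi_{w_j}$, where $p_j=\xi_j/(Mq_j)$.

Since $\widehat W_m\le1$, Claim 3(c) shows that step 2 tries $O(\log 2n)$ values of $\gamma$. Each fixed point iteration halves its error at every step. The rounding solves at most $2M$ semidefinite programs in expectation. No step depends on the size of the full data set. Our analysis assumes that these subproblems are solved exactly.

## Generalization Error Analysis

In this section we show that the algorithm attains the population width although it sees only the landmarks.

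**Theorem 1.** *For every $k$ and $P$, Algorithm 1 returns at most $11m+4$ features, with positive weights summing to one. It satisfies $\mathbb Ef(z)=k(z)$ for all $z$, and*
$$\mathbb E L(f)\le1441\Big(\frac{W_m^2}{m}+\frac1n+\frac1M\Big).$$

*Proof.* The matrices $A$ and $C$ have the same nonzero eigenvalues, so $\dim U\le4m+2$. Also $\sum_j\xi_j=\sum_jq_j\le3m$. Hence $\xi$ has at most $3m$ coordinates equal to one and at most $8m+4$ fractional ones. The constraint $D^{-1}\mathbf 1$ gives $\sum_jp_j=1$. Averaging over the rounding gives $\bar k=M^{-1}\sum_j\psi_{w_j}$, which is unbiased and satisfies $\mathbb E\|\bar k-k\|^2\le1/M$. It remains to bound the variance of the rounding.

*Variance at one point.* Let $\phi(z)=(\psi_{w_j}(z)/M)_{j\le M}$, so that $\Gamma=\frac1n\sum_i\phi(z_i)\phi(z_i)^\top$. The vector $e=D^{-1/2}(\xi-q)$ has covariance at most $2I$, and is orthogonal to the eigenvectors in step 4. Therefore $\operatorname{Cov}(e)\preceq4\gamma(A+\gamma)^{-1}$. Since $f(z)-\bar k(z)=\phi(z)^\top D^{-1/2}e$,
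$$\operatorname{Var}_\xi f(z)\le4\gamma\,\phi(z)^\top(\Gamma+\gamma D)^{-1}\phi(z).\tag{3}$$

*Stability.* Draw one more difference $z_0\sim Q$, and append the coordinate $\psi_{w_j}(z_0)/(M\sqrt n)$ to each $v_j$. We mark quantities of the enlarged system by $+$. We claim that, at any common $\gamma\ge1/(nm)$,
$$q^+\le5q,\qquad\Gamma^++\gamma D^+\preceq6(\Gamma+\gamma D).\tag{4}$$
Put $u=D^{-1/2}\phi(z_0)/\sqrt n$. The floor $q_j\ge m/M$ gives $u_j^2\le\gamma q_j$ and $\|u\|^2\le\gamma$. Let $S=A(A+\gamma)^{-1}$, whose diagonal entries are $\lambda_j\le q_j$. Define $S'$ in the same way from $A+uu^\top$. By the Sherman–Morrison formula,
$$S'-S\preceq\gamma^{-1}(I-S)uu^\top(I-S).$$
Since $|(Su)_j|\le\sqrt{S_{jj}}\,\|u\|\le\sqrt{\gamma q_j}$, we obtain $S'_{jj}\le5q_j$. Hence
$$T^+(q)_j=\max\{\tau,(q_jS'_{jj})^{1/2}\}\le\sqrt5\,q_j.$$
Claim 3(a) now gives $T^+(5q)\le5q$, and iterating $T^+$ gives $q^+\le5q$. Finally, $\|u\|^2\le\gamma$ implies $\Gamma^+\preceq\Gamma+\gamma D$. This proves (4).

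*Leaving one out.* For $0\le i\le n$, run the algorithm with the same frequencies on all differences except $z_i$. Let $\gamma_i$ be the value it selects, and let $X_i$ be its rounding variance at $z_i$. For each $\gamma$, the enlarged quantities $\Gamma^+$, $D^+_\gamma$ and $s^+_\gamma$ are the same for all $i$. By (3), (4) and Claim 3(b),
$$X_i\le24\gamma_i\,\phi(z_i)^\top(\Gamma^++\gamma_iD^+_{\gamma_i})^{-1}\phi(z_i),\qquad s^+_{\gamma_i}\le15m.$$
At a fixed $\gamma$, these quadratic forms sum over all $i$ to $ns^+_\gamma$. Thus the indices with $\gamma_i=\gamma$ contribute at most $360\,nm\gamma$ to $\sum_iX_i$.

Deleting a coordinate does not increase widths. The stopping rule and Claim 3(c) therefore give
$$\gamma_i\le\gamma^*:=2(\widehat W_m^+/m)^2+2/(nm).$$
Summing over the dyadic values of $\gamma$ gives $\sum_iX_i\le720\,nm\gamma^*$. By exchangeability,
$$\mathbb EX_0\le1440\,\frac{n}{n+1}\Big(\frac{\mathbb E(\widehat W_m^+)^2}{m}+\frac1n\Big).\tag{5}$$

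*The empirical width.* Fix $V\subset H$ of dimension at most $m$, with measurable basis functions, and let $\psi_w^\perp$ be the residual of $\psi_w$. Evaluating the basis at the $z_i$ shows that
$$\widehat W_m^+\le\frac1M\sum_j\Big(\frac1n\sum_{i=0}^n\psi^\perp_{w_j}(z_i)^2\Big)^{1/2}.$$
Apply Minkowski's inequality over the $z_i$. Then use the independence of the $w_j$ and $\|\psi_w^\perp\|\le1$, and take the infimum over $V$. This gives $\mathbb E(\widehat W_m^+)^2\le\frac{n+1}{n}(W_m^2+1/M)$. The theorem follows from (5) and $\mathbb EL(f)=\mathbb EX_0+\mathbb E\|\bar k-k\|^2$. □

## Local Optimality

### Competing Methods

A single kernel may have an accidentally sparse representation on the data; we give an example in the next section. We therefore keep $P$ fixed and perturb the spectral measure. For $0<\epsilon\le1/2$, let
$$\mathcal K_\epsilon:=\Big\{k_h=\int(1+\epsilon h(w))\,\psi_w\,dp(w)\ :\ \|h\|_{L^\infty(p)}\le1\Big\}.$$
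Every member is a PSD shift-invariant kernel. After normalizing $k_h$ and rescaling the output, Algorithm 1 satisfies the loss bound of Theorem 1 on all of $\mathcal K_\epsilon$, with an extra factor of at most $9/4$.

A *method* assigns a random $f\in H$ to each $k'\in\mathcal K_\epsilon$. It may know $P$ and $k'$ and use unlimited computation. It has *loss* $\ell$ and *bias* $b$ if, for all $k'\in\mathcal K_\epsilon$,
$$\mathbb E\|f-k'\|^2\le\ell,\qquad\|\mathbb Ef-k'\|\le b.$$
One can always take $b=\sqrt\ell$.

We measure a method by its description length. Let $J\ge1$ and $R\ge2$. A method has *complexity* $(J,R)$ if, for each $\delta\in(0,1]$, there is a discrete distribution $\mu_\delta$ on $H$, the same for all $k'$, such that the output can be rounded to some $\tilde f$ with
$$\|f-\tilde f\|\le\delta,\qquad\mathbb E\log\big(1/\mu_\delta(\tilde f)\big)\le J\log(R/\delta).$$
We allow $\mu_\delta$ to depend on a random seed $\zeta$ whose law is the same for all $k'$.

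Let $\Delta^2=\mathbb E\|x-x'\|^2$. When $\Delta<\infty$, the *size* of a Fourier sum with real, possibly negative, weights is
$$\rho(f):=\max\Big\{2,\ \sum_j|p_j|,\ \Delta\max_j\|w_j\|\Big\}.$$

**Claim 5.** *(a) Suppose that $\Delta<\infty$ and that a method outputs $r$ arbitrary frequencies and weights, with $\mathbb E\log\rho(f)\le\log\rho$ for all $k'$. Then it has complexity $(r(d+1),40\rho^3)$.*

*(b) Suppose that a method selects $r$ frequencies from a pool of $M$ candidates whose law does not depend on $k'$, and that $\mathbb E\log\max\{2,\sum_j|p_j|\}\le\log\rho$ for all $k'$. Then it has complexity $(r,12M\rho^2)$.*

*Proof.* (a) Consider sums of size at most $a$. Cover the weights to $\ell_1$-accuracy $\delta/2$, and each $\Delta w_j$ to accuracy $\delta/(2a)$. Since $\|\psi_w-\psi_{w'}\|\le\Delta\|w-w'\|$, this gives a $\delta$-net with at most $(5a^2/\delta)^{r(d+1)}$ points. For each $i\ge1$, let $\mu_\delta$ spread mass $2^{-i}$ uniformly over the net for $a=2^i$. Round $f$ using the least $a=2^i\ge\rho(f)$, so that $a\le2\rho(f)$. Then $\log(1/\mu_\delta(\tilde f))\le r(d+1)\log(40\rho(f)^3/\delta)$.

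(b) Take the pool as the seed, and repeat the argument with nets of at most $M^r(3a/\delta)^r$ points. □

### The Lower Bound

**Theorem 2.** *Fix any $k$ and $P$. Suppose that a method on $\mathcal K_\epsilon$ has complexity $(J,R)$, loss $\ell\in(0,1]$ and bias $b$. Then for all integers $m\ge20J\log(R/\sqrt\ell)$ and $K\ge0$,*
$$W_{2m}\le10\,W_K+\frac{35\sqrt{m\ell}+13\,b\sqrt K}{\epsilon}.\tag{6}$$

The idea is to hide a Gaussian vector in the kernel through the signs of a random hyperplane. An accurate output must correlate strongly with this vector, whereas a short description cannot. The Lewis weights make the two estimates comparable for every $k$ and $P$. We borrow the splitting of a sign into a linear part and a remainder from proofs of Grothendieck's inequality (Rietz 1974; Alon and Naor 2006). The entropy estimate and its chaining follow Russo and Zou (2016) and Asadi, Abbe, and Verdú (2018).

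*Proof.* By Claim 2, it suffices to prove (6) with $\widehat W$ in place of $W$, for an arbitrary finite partition. Discard the cells with $v_j=0$, and let $H_0$ be the span of the $v_j$. We may assume that $\widehat W_{2m}>0$.

*Step 1: Normalization.* Apply Claim 3 in $H_0$ with $\tau=0$ and $\sqrt{2\gamma}=\widehat W_{2m}/m$. Then $s\ge m$. Indeed, if $s<m$, part (d) would give $\widehat W_{2m}\le\sqrt{2\gamma}\,s<\widehat W_{2m}$.

The vectors $u_j=(C+\gamma)^{-1/2}v_j/q_j$ have unit length and satisfy
$$\sum_jq_j=s,\qquad\sum_jq_ju_ju_j^\top=\Lambda\preceq I.$$

*Step 2: A random kernel.* Let $G$ be a standard Gaussian vector in $H_0$. Set $h=h_j:=\operatorname{sign}\langle u_j,G\rangle$ on $\Omega_j$, and $h=0$ on the discarded cells. Given $G$, run the method on $k_h=k+\epsilon\sum_jh_jv_j$ to obtain $f$. Only finitely many kernels occur, and the seed $\zeta$ is independent of $G$.

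Define the affine map
$$\Phi(f):=\epsilon^{-1}(C+\gamma)^{-1/2}\operatorname{proj}_{H_0}(f-k).$$
It is $\kappa$-Lipschitz with $\kappa=1/(\epsilon\sqrt\gamma)$, and it sends $k_h$ to $Y:=\sum_jq_jh_ju_j$.

Let $c=\sqrt{2/\pi}$, and write $h_j=c\langle u_j,G\rangle+\eta_j$. Then $\mathbb E\eta_j^2=\eta^2:=1-c^2$, and
$$Y=c\Lambda G+\sum_jq_j\eta_ju_j.\tag{7}$$
Let $\Pi$ project onto the top $K$ eigenvectors of $\Lambda$, or onto $H_0$ if $K\ge\dim H_0$. Put $g=\Pi G$. Since $\mathbb E[h_jG]=cu_j$, Claim 3(c) gives
$$\mathbb E\langle Y,g\rangle=c\operatorname{tr}(\Pi\Lambda)\ge c\big(s-\widehat W_K/\sqrt\gamma\big).\tag{8}$$

*Step 3: An entropy estimate.* For an event $\mathcal E$ of positive probability and any vector $y$, Jensen's inequality gives
$$\exp\langle y,\mathbb E[g\mid\mathcal E]\rangle\le e^{\|y\|^2/2}/\Pr(\mathcal E).$$
Taking $y=\mathbb E[g\mid\mathcal E]$ shows that $\|\mathbb E[g\mid\mathcal E]\|^2\le2\log(1/\Pr(\mathcal E))$. We apply this conditionally on $\zeta$. For any variable $X$ that is discrete given $\zeta$, we obtain
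$$\mathbb E\big\|\mathbb E[g\mid X,\zeta]\big\|^2\le2\operatorname{Ent}(X\mid\zeta),\tag{9}$$
where $\operatorname{Ent}$ denotes Shannon entropy.

Let $B=J\log(R/\sqrt\ell)$, so that $J\log2\le B\le m/20$. For $i\ge0$, let $f_i$ be the rounding of $f$ at accuracy $2^{-i}\sqrt\ell$. Entropy is at most cross-entropy, so
$$\operatorname{Ent}(f_i\mid\zeta)\le B+iJ\log2\le(i+1)B.$$
In particular, $\hat g:=\mathbb E[g\mid f_0,\zeta]$ satisfies $\mathbb E\|\hat g\|^2\le2B$.

*Step 4: Bounding the correlation.* Write $F=\Phi(f)$ and $F_i=\Phi(f_i)$. Because $\mathbb E\langle F_0,g\rangle=\mathbb E\langle F_0,\hat g\rangle$,
$$\mathbb E\langle Y,g\rangle=\mathbb E\langle Y-F,g\rangle+\mathbb E\langle F-F_0,g\rangle+\mathbb E\langle F_0-Y,\hat g\rangle+\mathbb E\langle Y,\hat g\rangle .$$

The first term equals $\mathbb E\langle Y-\mathbb E[F\mid G],g\rangle$. By the bias bound, it is at most $\kappa b\sqrt K$.

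For the second term, expand $F-F_0=\sum_{i\ge1}(F_i-F_{i-1})$. The $i$-th increment has norm at most $3\kappa2^{-i}\sqrt\ell$. It is a function of $(f_i,f_{i-1})$, whose entropy given $\zeta$ is at most $(2i+1)B$. Conditioning on this pair and $\zeta$, and using (9) and Cauchy–Schwarz, we get
$$\mathbb E\langle F-F_0,g\rangle\le3\kappa\sqrt{2B\ell}\sum_{i\ge1}2^{-i}\sqrt{2i+1}\le3\kappa\sqrt{10B\ell}.$$
The last inequality uses concavity and $\sum_{i\ge1}2^{-i}(2i+1)=5$.

The third term is at most $2\kappa\sqrt{2B\ell}$, since $\mathbb E\|f_0-k_h\|^2\le4\ell$.

For the fourth term, use (7). As $\Pi$ commutes with $\Lambda$,
$$\mathbb E\langle\Lambda G,\hat g\rangle=\mathbb E\langle\Lambda\hat g,\hat g\rangle\le2B.$$
Also $\mathbb E\langle u_j,\hat g\rangle^2\le\mathbb E\langle u_j,g\rangle^2\le1$, so $\mathbb E[\eta_j\langle u_j,\hat g\rangle]\le\eta$. The fourth term is therefore at most $2cB+\eta s$.

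*Step 5: Conclusion.* Combine these bounds with (8) and multiply by $\sqrt\gamma$:
$$\sqrt\gamma\,\big((c-\eta)s-2cB\big)\le c\,\widehat W_K+\epsilon^{-1}\big(b\sqrt K+12.32\sqrt{B\ell}\big).$$
We have $c-\eta>0.195$, $c<0.8$, $s\ge m$ and $B\le m/20$. Hence the left side is at least $0.115\sqrt\gamma\,m\ge0.08\,\widehat W_{2m}$, and $12.32\sqrt{B\ell}\le2.76\sqrt{m\ell}$. Dividing by $0.08$ proves (6) for $\widehat W$. □

The theorem does not require the competitor to output a sum of cosines. It yields the following comparison.

**Corollary 1.** *In the setting of Theorem 2, let $m=\lceil20J\log(R/\sqrt\ell)\rceil$. If the method is unbiased, let $K=2m$. Otherwise, let $K\ge2m$ be any index with $W_K\le W_{2m}/20$. Run Algorithm 1 with parameter $K$, with $n\ge1/\ell$ and $M\ge\max\{K,1/\ell\}$. Then it has loss $O(\ell/\epsilon^2)$ on $\mathcal K_\epsilon$ and uses $O(K)$ features. Both implied constants are absolute.*

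*Proof.* If $b=0$, letting the free index in (6) tend to infinity gives $W_{2m}^2/(2m)\le613\ell/\epsilon^2$. Otherwise, (6) with $b=\sqrt\ell$ gives $20W_K\le10W_K+48\sqrt{K\ell}/\epsilon$, so $W_K^2/K\le24\ell/\epsilon^2$. Now apply Theorem 1. □

By Claim 5, an unbiased scheme with $r$ free frequencies is thus matched, up to a factor $O(\epsilon^{-2})$ in loss, by $O(dr\log(\rho/\ell))$ of our features. This holds however its frequencies are coupled or optimized. For an unbiased scheme that selects from a pool of $M$ candidates, $O(r\log(M\rho/\ell))$ features suffice in every dimension.

### The Optimal Exponent

For convergence exponents, we need neither unbiasedness nor regular decay of the widths. Say that $k'$ *admits rate* $\beta$ if there are $r$-term Fourier sums $f_r$, of size polynomial in $r$, with $\|f_r-k'\|^2=O(r^{-\beta})$. Define
$$\theta:=\sup\{t\ge0:W_m=O(m^{-t})\}\in[0,\infty].$$

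**Theorem 3.** *Assume that $\Delta<\infty$ and that $\int\|w\|^\alpha dp<\infty$ for some $\alpha>0$.*

*(a) Every $k'\in\mathcal K_\epsilon$ admits every rate $\beta<1+2\theta$, and Algorithm 1 attains it.*

*(b) The set of $h$ for which $k_h$ admits some rate $\beta>1+2\theta$ is meagre in the unit ball of $L^\infty(p)$.*

*Proof.* (a) Take $n=M=\lceil m^{\max\{\beta,1\}}\rceil$. Theorem 1 gives expected loss $O(m^{-\beta})$. By Markov's inequality, with probability at least $1/2$ the loss is $O(m^{-\beta})$ and all candidates have norm $O(M^{1/\alpha})$. The weights sum to at most $3/2$, so the size is polynomial.

(b) For an integer $a\ge1$ and a rational $\beta>1+2\theta$, let $\mathcal S$ be the set of $h$ such that, for every $r\ge1$,
$$\inf\big\{\|f-k_h\|^2: f\text{ has }r\text{ terms},\ \rho(f)\le(2r)^a\big\}\le ar^{-\beta}.$$
These countably many sets cover the set in (b). Each is closed because $h\mapsto k_h$ is continuous. It remains to show that each has empty interior.

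Suppose that $\mathcal S$ contains a closed ball with center $h_0$ and radius $\epsilon'\le1$. Subtract the fixed function $k_{h_0}-k$ from the approximants. For each $r$, this gives a method on $\mathcal K_{\epsilon\epsilon'}$ with loss $\ell=2ar^{-\beta}$. Translation preserves complexity, so Claim 5 gives $J\log(R/\sqrt\ell)=O(r\log r)$.

Choose $t$ with $\theta<t<(\beta-1)/2$, and an integer $A$ with $A^t\ge20$. Given $m$, take $r=\lceil m^{(1+2t)/\beta}\rceil$. For all $m\ge m_0$, the hypotheses of Theorem 2 hold and $\ell\le2am^{-1-2t}$. The proof of that theorem, with $K=2Am$, gives for every finite partition
$$\widehat W_{2m}\le10\,\widehat W_{2Am}+C_0m^{-t}\qquad(m\ge m_0).$$
Here $m_0$ and $C_0$ do not depend on the partition. The widths of a finite system eventually vanish, so iteration yields
$$\widehat W_{2m}\le C_0m^{-t}\sum_{i\ge0}(10A^{-t})^i\le2C_0m^{-t}.$$
By Claim 2, $W_m=O(m^{-t})$. This contradicts $t>\theta$. □

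## Examples

### Matérn Kernels and the Difference Set

**Proposition 1.** *Let $p$ have density proportional to $(1+\|w\|^2)^{-\nu-d/2}$, where $\nu>0$, and let $d_*>0$. Suppose that the support of $Q$ is covered by $O(\delta^{-d_*})$ balls of radius $\delta$ for all $\delta\le1$. Suppose also that some nonzero measure $Q_0\le Q$ gives mass $O(\delta^{d_*})$ to every ball of radius $\delta$. Then $W_m\asymp m^{-2\nu/d_*}$, so the exponent in Theorem 3 is $1+4\nu/d_*$.*

*Proof.* Partition the support of $Q$ into $O(\delta^{-d_*})$ cells of diameter at most $2\delta$. Fix an integer $a>2\nu$, and let $V$ consist of the piecewise polynomials of degree less than $a$. By Taylor's theorem, $\operatorname{dist}(\psi_w,V)\le\min\{1,(2\delta\|w\|)^a\}$. Since $p(\|w\|>t)=O(t^{-2\nu})$, this integrates to $O(\delta^{2\nu})$, which proves the upper bound.

For the lower bound, note that $p\ge c_0t^{-2\nu}N(0,t^2I)$ as measures for all $t\ge1$, with some $c_0>0$. For $w\sim N(0,t^2I)$, the second moment operator $\Sigma$ of $\psi_w$ on $L^2(Q_0)$ has kernel
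$$\tfrac12\big(e^{-t^2\|z-z'\|^2/2}+e^{-t^2\|z+z'\|^2/2}\big).$$
Its trace is at least $Q_0(\mathbb R^d)/2$. Schur's test and the bound on balls give $\|\Sigma\|=O(t^{-d_*})$. Hence, for $\dim V\le m$,
$$\int\operatorname{dist}(\psi_w,V)\,dp\ge\int\operatorname{dist}(\psi_w,V)^2dp\ge c_0t^{-2\nu}(\operatorname{tr}\Sigma-m\|\Sigma\|).$$
Take $t$ to be a large constant times $m^{1/d_*}$. □

The relevant dimension is that of the *differences*. Suppose the data are uniform on a smooth compact curve that is not straight. The difference map is Lipschitz, and it is bi-Lipschitz near any pair of points with nonparallel tangents. Thus $d_*=2$, although the data are one-dimensional.

The eigenvalue tail used in kernel quadrature is $\inf_V\int\operatorname{dist}(\psi_w,V)^2dp$. The proof shows that this also has order $m^{-2\nu/d_*}$. The eigenvalue bound for $p$ therefore gives the exponent $1+2\nu/d_*$, while the exponent in Theorem 3 is $1+4\nu/d_*$.

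### An Exceptional Kernel

The meagre set in Theorem 3 can be nonempty. Let $x(t)=(\cos t,\sin t,t)$, with $t$ uniform on $[0,1]$, and let $k(z)=e^{-\|z\|}$. Here $\nu=1/2$ and $d_*=2$, so the generic exponent is $2$.

However, $k(x(t)-x(t'))=\tilde k(t-t')$, where $\tilde k$ is a PSD kernel on the line with $1-\tilde k(u)\le\sqrt2|u|$. By the truncation inequality for characteristic functions, its spectral measure gives mass $O(1/a)$ to $\{|w|>a\}$. The upper bound in Proposition 1 used only this tail estimate, so the one-dimensional problem has widths $O(1/m)$. By Theorem 1, frequencies along the axis of the helix give $k$ itself the rate $3$.

### The Value of Moving the Frequencies

The factor $d$ between the two cases of Claim 5 reflects a real advantage of joint optimization.

**Proposition 2.** *Let $p=N(0,I_d)$, $P=N(0,I_d/(2d^4))$ and $\epsilon=1/2$. Some deterministic method with $d$ frequencies and size $2$ has loss $O(d^{-12})$ on $\mathcal K_\epsilon$. Any method as in Claim 5(b), with $M$ and $\rho$ polynomial in $d$, needs $\Omega(d^2/\log d)$ features to have loss $d^{-9}$.*

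*Proof.* Write $z=\delta g$, where $\delta=d^{-2}$ and $g\sim N(0,I_d)$. In $H$,
$$\psi_w=1-\tfrac12\delta^2(w^\top g)^2+O(\delta^4\|w\|^4).\tag{10}$$
A perturbed spectral measure has mass $a\in[\frac12,\frac32]$ and second moment matrix $\sum_i\sigma_ie_ie_i^\top$, with orthonormal $e_i$ and $\sigma_i\le3/2$. The choice $p_i=a/d$, $w_i=\sqrt{d\sigma_i/a}\,e_i$ matches both and has size $2$. By (10), its error has norm $O(\delta^4d^2)=O(d^{-6})$. Likewise, $W_K=O(d^{-6})$ for $K=1+d(d+1)/2$.

For the lower bound, project $\psi_w$ onto the orthonormal functions $g_ig_j$, $i<j$. The coefficients are $-\delta^2e^{-\delta^2\|w\|^2/2}w_iw_j$, where subscripts now denote coordinates. Under $p$, they are centered and uncorrelated, with a common variance of order $\delta^4$.

Let $X$ be the distance from this coefficient vector to any fixed subspace of dimension at most $d(d-1)/4$. Then $\mathbb EX^2=\Omega(\delta^4d^2)$ and $X\le\delta^2\|w\|^2$. Therefore $\mathbb EX\ge(\mathbb EX^2)^2/\mathbb EX^3=\Omega(\delta^2d)$. It follows that $W_{2m}=\Omega(d^{-3})$ whenever $2m\le d(d-1)/4$.

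For such $m$, with $\ell=b^2=d^{-9}$, the right side of (6) is $O(d^{-3.5})$. Hence (6) fails for large $d$. By Claim 5(b), Theorem 2 applies with some $m=O(r\log d)$, so $r=\Omega(d^2/\log d)$. □

## Conclusion

For each data distribution, the widths $W_m$ describe how well adaptive Fourier features can approximate the kernels near a given one. Balanced sampling with Lewis weights attains the loss $O(W_m^2/m)$ from enough landmarks and candidates, without optimizing any frequency. For unbiased methods on a fixed neighborhood, the converse matches this up to a constant in the loss and a factor of $d$ times a logarithm in the number of features. For biased methods, under the conditions of Theorem 3, it determines the generic convergence exponent. We leave open whether the logarithm can be removed, which individual kernels are exceptional, and whether a similar description holds for supervised losses.
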